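# The Critical Mini-Batch Size for Subspace Tracking from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the mini-batch can be in the subspace tracker of Narayanamurthy, Vaswani and Ramamoorthy, which alternates projected least squares with PCA. Their guarantee uses $\alpha=Cf^2r\log n$ vectors per mini-batch, where $r$ is the rank and $f$ the condition number. For Gaussian data with a fraction $\rho$ of the entries missing, we show that there is a sharp threshold at
$$\alpha=\frac{1+2\rho}{1+\rho}\,r<\frac32\,r .$$
Above it, the tracker converges geometrically from every incoherent initialization, at a rate that we determine exactly. Below it, the true subspace is repelling, even without noise or subspace change. If the covariance can change inside the subspace, the threshold grows linearly in $f$, and we again find it exactly. The guarantee extends to over-air aggregation, and a simple damping step removes the threshold.

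## 1 Introduction

Subspace tracking with missing data (ST-miss) is the problem of following the $r$-dimensional subspace of $\mathbb R^n$ that contains a stream of partially observed vectors. Narayanamurthy, Vaswani and Ramamoorthy [1] solve it, both centrally and in a federated over-air setting, with a two-step iteration. Each mini-batch is completed by projected least squares (LS) against the previous estimate, and PCA on the result gives the next estimate.

Apart from the rank, the only parameter is the mini-batch size $\alpha$, which sets both the memory and the tracking delay. The theory in [1] takes $\alpha=Cf^2r\log n$, while its experiments take $\alpha=2r$. With complete data, $\alpha=r$ is enough. *What is the smallest mini-batch for which the iteration works?*

**Related Work.** The guarantees of [1] and its predecessor [2] allow arbitrary missing patterns with fractions $O(1/\mu r)$ per column and $O(1/f^2)$ per row, where $\mu$ is the incoherence. Essentially the same iteration was introduced earlier as SNIPE [3]. That work proves linear convergence near the true subspace under Bernoulli sampling, including at vanishing sampling rates. Local convergence of the single-vector tracker GROUSE is proved in [4], and exact high-dimensional limits of single-vector trackers at fixed rank are derived in [5]. To our knowledge, no earlier work identifies a critical mini-batch size, or gives a global linear rate for the iteration of [1] with an arbitrary constant fraction of all entries missing.

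Two ideas that we use have precedents. Sharp predictions for iterations that draw a fresh Gaussian batch at each step were developed in [6]. The variance factor $r/(\alpha-r)$ of Gaussian LS is classical, and it also governs regression retrained on its own predictions [7]. See [8] for the stability of retraining on a mixture of real and generated data.

**Contributions.** First, we prove global convergence above an explicit threshold on $\alpha/r$. The result needs no regularization or clipping, and it allows subspace change and channel noise. Second, we prove a matching converse, so the threshold and the rate are both exact. Third, we show that $f$ affects the threshold only when the covariance changes inside the subspace. Finally, we show that damping makes every $\alpha/r>1$ sufficient.

The main difficulty is that, far from the truth, the imputation error is as large as the signal, so PCA cannot be linearized. We show that this error moves the left singular vectors but barely moves the right ones. PCA then reduces to $n$ regressions, one for each row.

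**Paper organization.** Sec. 2 gives the problem formulation. Sec. 3 states and discusses the results, and Sec. 4 proves them. We conclude in Sec. 5. The key lemma is proved in the Appendix.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm, $X^{(i)}$ for row $i$ of $X$, and $\|X\|_{2,\infty}=\max_i\|X^{(i)}\|$. For $W\succeq0$, let $\|X\|_W=\|XW^{1/2}\|_F$. A *basis matrix* is an $n\times r$ matrix with orthonormal columns. It is *$\mu$-incoherent* if its squared row norms are at most $\mu r/n$. We use
$$\operatorname{dist}(Q,P)=\|(I-QQ^\top)P\|,\qquad \operatorname{dist}_F(Q,P)=\|(I-QQ^\top)P\|_F/\sqrt r .$$
These are the largest and the root-mean-square sine of the principal angles, so $\operatorname{dist}_F\le\operatorname{dist}\le\sqrt r\operatorname{dist}_F$. The $r$-SVD of a matrix is the basis matrix of its top $r$ left singular vectors. The matrix with columns $x_t$ is written $[x_t]$. Positive constants $C,c$ may change from line to line.

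### 2.2 ST with missing data

Fix $\beta>1$, $\rho\in(0,1)$ and $f\ge1$, and let $\alpha=\lceil\beta r\rceil$. Mini-batch $j$ consists of $\alpha$ vectors
$$\ell_t=P_ja_t,\qquad a_t\sim\mathcal N(0,\Lambda_j),\qquad I\preceq\Lambda_j\preceq fI .$$
The $a_t$ are independent. The basis matrices $P_j$ and the covariances $\Lambda_j$ are deterministic. We observe $y_t$, which is $\ell_t$ with the entries in a known set $\mathcal M_t$ replaced by zero. We consider two models for these sets, each with a parameter $m$.

- **(B) Bernoulli.** Each entry is missing with probability $\rho$, independently of everything else. Put $m=\log n$.
- **(D) Deterministic, as in [1].** Each column has at most $m$ missing entries, where $m\ge1$. In each mini-batch, at most a fraction $\rho$ of each row is missing.

### 2.3 Over-air aggregation

In the federated setting, the columns of a matrix $\hat L$ are spread across nodes. In one round, the center broadcasts a basis matrix $U$ and receives $\hat L\hat L^\top U+\Xi$, where $\Xi$ has independent $\mathcal N(0,\sigma_c^2)$ entries. We put $\nu=\sigma_c\sqrt n/\alpha$.

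## 3 The Critical Mini-Batch Size

### 3.1 Algorithm

Given $\hat P_{j-1}$, let $\Psi=I-\hat P_{j-1}\hat P_{j-1}^\top$. A subscript $\mathcal M_t$ selects columns.

1. **Projected LS.** Compute $\hat\ell_t=y_t-I_{\mathcal M_t}\Psi_{\mathcal M_t}^\dagger\Psi y_t$ for each $t$, and let $\hat L_j=[\hat\ell_t]$.
2. **PCA.** Let $\hat P_j$ be a basis matrix for the span of $\hat L_j\hat L_j^\top U_j+\Xi_j$.

The *centralized algorithm* of [1] has $\hat P_0=0$, $\sigma_c=0$ and $U_j=r\text{-SVD}(\hat L_j)$. In the federated version, $U_j$ is the next-to-last iterate of the over-air power method.

### 3.2 Main Result

We distinguish two cases by a parameter $w$. For a **fixed covariance**, meaning $\Lambda_j=\Lambda$ for all $j$, put $w=1$. For a **varying covariance**, meaning that the $\Lambda_j$ are arbitrary, put $w=(f+1/f)/2$.

Let $\gamma=\rho(1-\rho)/(\beta-1)$, and let $s$ be the positive root of
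$$s^2-\gamma w\,s-\rho^2(\rho^2+\gamma)=0. \tag{1}$$
For $w=1$ this gives $s=\rho^2+\gamma$. Evaluating the quadratic at $1$ shows that $s<1$ exactly when $\beta>\beta_c$, and $s>1$ exactly when $\beta<\beta_c$, where
$$\boxed{\ \beta_c=1+\frac{\rho}{1+\rho}\cdot\frac{w+\rho^2}{1+\rho^2}\ } \tag{2}$$

**Theorem 3.1 (Tracking above the threshold).** *Let $\beta>\beta_c$ and $\theta\in(\sqrt s,1)$. There are constants $C,c,j_0$, depending only on $(\rho,\beta,f,\theta)$, with the following property. Assume:*

1. ***Incoherence:*** *every $P_j$ is $\mu$-incoherent, and $\hat P_0$ is zero or any fixed $\mu$-incoherent basis matrix;*
2. ***Dimensions:*** *$r\ge C\log n$ and $n\ge C\mu rm$;*
3. ***Missing Entries:*** *(B) or (D) holds, with $\rho\le1/2$ if (D) is combined with a varying covariance;*
4. ***Subspace Change and Channel Noise:*** *$\|P_j-P_{j-1}\|\le\Delta\le c$ and $\nu\le c$;*
5. ***PCA Step:*** *for each $j$, either $\operatorname{dist}(U_j,r\text{-SVD}(\hat L_j))\le c$, or $j>j_0$ and $U_j=\hat P_{j-1}$.*

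*Then, for every $J$, with probability at least $1-Jn^{-10}$,*
$$\operatorname{dist}_F(\hat P_j,P_j)\le C(\theta^j+\Delta+\nu)\qquad\text{for all }j\le J .$$

Proof: See Sec. 4.2.

### 3.3 Converse

Call the covariances *alternating* if $r$ is even and $\Lambda_j$ alternates between $\operatorname{diag}(fI_{r/2},I_{r/2})$ and $\operatorname{diag}(I_{r/2},fI_{r/2})$.

**Theorem 3.2 (Exact rate and failure below the threshold).** *Run the centralized algorithm on a constant $\mu$-incoherent $P_j=P$, with any $\beta>1$. Let the covariance be either fixed, with $w=1$, or alternating, with $w=(f+1/f)/2$. Write $d_j=\operatorname{dist}_F(\hat P_j,P)$.*

1. ***Exact rate.*** *Assume (B), or the instance of (D) in which one fixed row is missing $\lfloor\rho\alpha\rfloor$ times per mini-batch and nothing else is missing. For each $\eta\in(0,\sqrt s)$ there are $C,c$, depending only on $(\rho,\beta,f,\eta)$, such that the following holds with probability at least $1-Jn^{-10}$ when $r\ge C\log n$ and $n\ge C\mu rm$. Whenever $1\le i<j\le J$ and $\operatorname{dist}(\hat P_k,P)\le c$ for $i\le k<j$,*
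$$f^{-1/2}(\sqrt s-\eta)^{j-i}d_i\le d_j\le f^{1/2}(\sqrt s+\eta)^{j-i}d_i .$$
2. ***Error floor.*** *Assume (B) and $\beta<\beta_c$. There are $C,c_*>0$, depending only on $(\rho,\beta,f)$, such that for every $J$, if $r\ge C\log n$ and $n\ge C^J\mu r\log n$, then $\min_{j\le J}d_j\ge c_*$ with probability at least $1-Jn^{-10}$.*

Proof: See Sec. 4.3.

When $\beta<\beta_c$, part 1 says that small errors grow exponentially. One intermittently missing coordinate is enough to cause this.

### 3.4 Discussion

**Fixed covariance.** Here $\beta_c=(1+2\rho)/(1+\rho)$ for every $f$, so $\alpha=\lceil 3r/2\rceil$ works for every fixed $\rho<1$. At the ratio $\beta=2$ used in the experiments of [1], the squared error contracts at the rate $s=\rho$. Compared with [1, 2], Theorem 3.1 removes the factor $f^2\log n$ from $\alpha$ and the bound $O(1/f^2)$ on the row fraction. Under (B), it also removes the bound $O(1/\mu r)$ on the column fraction.

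**Varying covariance.** The slow-change assumption in [1] bounds only $\operatorname{dist}(P_{j-1},P_j)$, so it lets the principal axes move inside the subspace. Rotating the bases gives $\|P_j-P_{j-1}\|\le\sqrt2\operatorname{dist}(P_{j-1},P_j)$, at the price of a varying $\Lambda_j$. The alternating example just swaps the strong and weak axes. By (2), $\beta_c-1$ is then of order $\rho f$. Under that assumption, a dependence on $f$ is therefore unavoidable for this algorithm, and its correct order is linear.

**Scope.** Unlike [1], we assume Gaussian, exactly low-rank data without outliers, and we bound the root-mean-square angle. The constants in our dimension conditions depend on $f$. We make no claim at $\beta=\beta_c$.

### 3.5 Removing the threshold

**Corollary 3.3 (Damping).** *Assume (B), and replace $\hat\ell_t$ by $\hat\ell_t-(1-\omega)\Psi\hat\ell_t$. For every $\beta>1$ there are $\omega\in(0,1]$ and $s_\omega<1$ such that Theorem 3.1 holds with $s_\omega$ in place of $s$ and without the condition $\beta>\beta_c$. For a fixed covariance and $\beta\le2$, one can take*
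$$\omega=\frac{\beta-1}{\rho+(1-\rho)(\beta-1)},\qquad s_\omega=\frac{\rho}{\rho+(1-\rho)(\beta-1)} .$$

Proof: See Appendix A.4.

## 4 Proofs of Theorems 3.1 and 3.2

### 4.1 Key lemmas

Let $\kappa=1/(\beta-1)$. For $p\in[0,1]$, define a linear map on symmetric $r\times r$ matrices by
$$T_p^\Lambda(W)=p^2W+\kappa\,p(1-p)\,\frac{\operatorname{tr}(W\Lambda^{-1})}{r}\,\Lambda .$$
The first term is the error that survives imputation. The second is the sampling error from fitting $r$ coefficients to $\alpha$ samples.

Consider one mini-batch, with true basis $P$, covariance $\Lambda$, old estimate $Q$ and new estimate $Q'$. Put
$$E=(I-QQ^\top)P,\qquad E'=(I-Q'Q'^\top)P .$$
Let $p_i=\rho$ under (B), and let $p_i$ be the missing fraction of row $i$ under (D). Call a basis matrix *$\varepsilon$-flat* if its squared row norms are at most $\varepsilon^2/m$.

**Lemma 4.1 (One mini-batch).** *There are $C,c,\varepsilon_0$, depending only on $(\rho,\beta,f)$, with the following property. Let $\nu\le\varepsilon\le\varepsilon_0$ and $r\ge\varepsilon^{-2}\log n$. Let $P$ be $\varepsilon$-flat, and let $\tau\ge\|P\|_{2,\infty}$. Fix $0\preceq W\preceq I$, and fix $Q$ such that*

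*(i) $Q$ is zero or $\varepsilon$-flat, or (ii) $\operatorname{dist}(Q,P)\le\varepsilon$.*

*Suppose that $\operatorname{dist}(U,r\text{-SVD}(\hat L))\le\varepsilon$, or that $U=Q$ and $\|E\|\le1/2$. With probability at least $1-n^{-11}$, there are matrices $F,G$ such that $Q'$ and $P-F$ have the same span and, for all $i$:*

- **(a)** $\big|\|G^{(i)}\|_W^2-\|E^{(i)}\|^2_{T^\Lambda_{p_i}(W)}\big|\le C\varepsilon\|E^{(i)}\|^2$, *and* $\|G^{(i)}\|\le C\|E^{(i)}\|$;
- **(b)** $\|F-G\|_F\le C\varepsilon\|E\|_F+C\nu\sqrt r$, *and* $\|(F-G)^{(i)}\|\le C\varepsilon(\tau+\|Q^{(i)}\|)$;
- **(c)** $\|F\|\le\rho\|E\|+C\|E\|_F/\sqrt r+C\sqrt\varepsilon$;
- **(d)** $\|F^{(i)}\|\le C(\tau+\|Q^{(i)}\|)$, *and* $\|Q'^{(i)}\|\le C(\tau+\|F^{(i)}\|)$.

*If $\sigma_c=0$, then $F$ vanishes on fully observed rows, and also:*

- **(e)** *in case (ii),* $\|Q'^\top F\|_F\le C\sqrt\varepsilon\,\|E\|_F$;
- **(f)** *under (B),* $\|E'\|_F^2\ge c\|E\|_F^2-C\varepsilon r$.

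Case (i) does not require $Q$ to be close to $P$. Since $Q'$ spans $P-F$, we have
$$E'=(I-Q'Q'^\top)F. \tag{3}$$

The next lemma supplies norms in which these steps contract.

**Lemma 4.2 (Weights).** *Let $s<\bar s<1$. There are deterministic matrices $I\preceq W_j\preceq\frac{f}{1-s/\bar s}I$ such that $T_\rho^{\Lambda_j}(W_j)\preceq\bar sW_{j-1}$. If the covariance is fixed or $\rho\le1/2$, the same inequality holds for $T_p^{\Lambda_j}$ for every $p\le\rho$.*

*Proof.* For a fixed covariance, take $W_j=\Lambda$. Then $T_p^\Lambda(\Lambda)=g(p)\Lambda$, where $g(p)=p^2+\kappa p(1-p)$ and $g(\rho)=s$. The derivative $g'$ is affine, with $g'(0)>0$. If it were negative somewhere on $[0,\rho]$, then $g$ would decrease on $[\rho,1]$, giving $s>g(1)=1$. Hence $g\le s$ on $[0,\rho]$.

For a varying covariance, use the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)/r$, with norm $|\cdot|$. Then $\langle\Lambda,\Lambda^{-1}\rangle=1$. Kantorovich's inequality, applied to $\Lambda^2$, gives $u:=|\Lambda||\Lambda^{-1}|\le w$.

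On a plane containing $\Lambda$ and $\Lambda^{-1}$, in an orthonormal basis starting with $\Lambda/|\Lambda|$, the map $T^\Lambda_\rho$ has matrix
$$\begin{pmatrix}\rho^2+\gamma&\gamma\sqrt{u^2-1}\\0&\rho^2\end{pmatrix}.$$
On the orthogonal complement it is multiplication by $\rho^2$. The singular values of this matrix have product $\rho^2(\rho^2+\gamma)$ and difference $\gamma u$. The larger one therefore solves (1) with $u$ in place of $w$. So $T^\Lambda_\rho$ has norm at most $s$.

Define
$$W_j=\sum_{k\ge0}\bar s^{-k}\,T_\rho^{\Lambda_{j+1}}\circ\cdots\circ T_\rho^{\Lambda_{j+k}}(I).$$
Each term is a nonnegative combination of $I$ and the $\Lambda_l$, so it has condition number at most $f$. The $k$-th term thus has spectral norm at most $f(s/\bar s)^k$, which gives the bounds on $W_j$. By construction, $W_{j-1}=I+\bar s^{-1}T_\rho^{\Lambda_j}(W_j)$. Finally, $p^2$ and $p(1-p)$ are both increasing on $[0,1/2]$. ∎

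### 4.2 Proof of Theorem 3.1

Take $\bar s=(s+\theta^2)/2$, the weights of Lemma 4.2, and $\tau=\sqrt{\mu r/n}$. We will choose a small $\varepsilon$ and set $c=\varepsilon$. Until the last paragraph, constants do not depend on $\varepsilon$.

We apply Lemma 4.1(i) to each mini-batch, conditionally on the past, with $W=W_j/\|W_j\|$. We prove by induction that its hypotheses continue to hold. Suppose that it has been applied up to step $j$, giving matrices $E_j,F_j$. Put
$$x_j=\|F_j\|_{W_j}/\sqrt r,\qquad h_j=\|F_j\|,\qquad z_j=\max_i\|F_j^{(i)}\|_{W_j}.$$
By (c) and (d), $x_1,h_1\le C$ and $z_1\le C\tau$. For $j\ge2$,
$$E_j=(I-\hat P_{j-1}\hat P_{j-1}^\top)(F_{j-1}+P_j-P_{j-1}). \tag{4}$$

**Subspace error bounds.** By (a) and Lemma 4.2,
$$\|G^{(i)}\|^2_{W_j}\le(\bar s+C\varepsilon)\|E_j^{(i)}\|^2_{W_{j-1}}. \tag{5}$$
Sum over $i$ and use (b) and (4). For small $\varepsilon$, this gives $x_j\le\theta x_{j-1}+C(\Delta+\nu)$. Hence
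$$x_j\le C(\theta^j+\Delta+\nu). \tag{6}$$
By (c) and (4), $h_j\le\rho h_{j-1}+Cx_{j-1}+C\sqrt\varepsilon$. Since $\theta>\sqrt s>\rho$, we get
$$h_j\le C(\theta^j+\sqrt\varepsilon). \tag{7}$$

**Incoherence of the estimates.** By (d), $\|\hat P_{j-1}\|_{2,\infty}\le C(\tau+z_{j-1})$. Taking rows in (4) then gives
$$\|E_j^{(i)}\|_{W_{j-1}}\le z_{j-1}+C\tau+C(\tau+z_{j-1})(h_{j-1}+\Delta).$$
Combining this with (5), (b) and (7),
$$z_j\le\big(\theta+C\sqrt\varepsilon+C\theta^j\big)z_{j-1}+C\tau .$$
Take $\varepsilon$ so small that $\theta+C\sqrt\varepsilon\le\theta':=(1+\theta)/2$. Because $\prod_j(1+C\theta^j/\theta')$ is finite, any $l$ consecutive multipliers have product at most $C\theta'^l$. Hence $z_j\le C\tau$ and $\|\hat P_j\|_{2,\infty}\le C\tau$, uniformly in $j$.

Now fix $\varepsilon$ and $j_0$ so that, in addition, (4) and (7) give $\|E_{j+1}\|\le1/2$ for $j\ge j_0$. Then choose the constant in item 2 so large that $r\ge\varepsilon^{-2}\log n$ and $C^2\tau^2\le\varepsilon^2/m$. The estimate $\hat P_j$ is then $\varepsilon$-flat, so Lemma 4.1 applies at step $j+1$. The theorem follows from (3), (6) and a union bound. ∎

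### 4.3 Proof of Theorem 3.2

**Exact rate.** For a fixed covariance, take $W_j=\Lambda$. For alternating covariances, take $W_j=\Lambda_{j+1}+(\rho^2/s)\Lambda_j$. In the second case $\operatorname{tr}(\Lambda_{j+1}\Lambda_j^{-1})/r=w$, so (1) gives
$$T_\rho^{\Lambda_j}(W_j)=\rho^2\Lambda_{j+1}+\Big(\gamma w+\frac{\rho^2(\rho^2+\gamma)}s\Big)\Lambda_j=sW_{j-1}.$$
The identity $T_\rho^{\Lambda_j}(W_j)=sW_{j-1}$ also holds in the first case. In each case the $W_j$ have a common spectrum, with condition number at most $f$.

Suppose that $\operatorname{dist}(\hat P_k,P)\le\varepsilon$, and apply Lemma 4.1(ii) at step $k+1$. By (3), $\|E'\|_W^2=\|F\|_W^2-\|Q'^\top F\|_W^2$. Under (B), parts (a), (b) and (e) therefore give
$$\|E'\|^2_{W_{k+1}}=(s+O(\varepsilon))\,\|E\|^2_{W_k}. \tag{8}$$

Suppose instead that only row $i_0$ has missing entries, and that $k\ge1$. The columns of $\hat L_k$ then lie in the span of $P$ and $e_{i_0}$. We use the corresponding representation of the estimate: if $Q\ne P$ as subspaces, they are two hyperplanes in this $(r+1)$-dimensional space. Hence $E=(I-QQ^\top)e_{i_0}x^\top$ for some $x$; here $(I-QQ^\top)e_{i_0}\neq0$ because $\|Q^{(i_0)}\|\le2\varepsilon$. (If $\hat L_k$ has rank below $r$, its $r$-SVD is understood to be completed inside this space.) Thus, for every $X\succeq0$,
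$$\|E^{(i_0)}\|_X^2=(1-\|Q^{(i_0)}\|^2)\|E\|_X^2 .$$
Since $p_{i_0}=\rho+O(1/r)$ and $T_0^\Lambda=0$, (8) holds again. Iterating (8), with $\varepsilon$ small in terms of $\eta$, proves part 1.

**Error floor.** Now $s>1$. Choose $\eta$ with $\sqrt s-\eta>1$, and let $\varepsilon_1$ be the radius $c$ from part 1. We also apply Lemma 4.1(i) at every step, with a much smaller $\varepsilon$. This is allowed because (d) gives $\|\hat P_j\|_{2,\infty}\le C^j\sqrt{\mu r/n}$, so the assumption on $n$ keeps the first $J$ estimates $\varepsilon$-flat.

Write $q_j=\operatorname{dist}(\hat P_j,P)$. By (f), (c) and (3), there are $c_1\le1\le C_1$ such that
$$d_j\ge c_1d_{j-1}-C_1\sqrt\varepsilon,\qquad q_j\le\rho q_{j-1}+C_1d_{j-1}+C_1\sqrt\varepsilon. \tag{9}$$
Choose $k$ with $\rho^k\le\varepsilon_1/3$, and put $\xi=(1-\rho)\varepsilon_1/(3C_1)$. Take $\varepsilon$ small in terms of these constants.

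Suppose that $d_j<\xi$. Let $i<j$ be the last index with $d_i\ge\xi$, which exists because $d_0=1$. The first inequality in (9) gives
$$d_l\ge c_1^{k+1}\xi/2\qquad\text{for }i\le l\le\min(j,i+k+1).$$
The second gives, for $i+k+1\le l\le j$,
$$q_l\le\rho^k+\frac{C_1(\xi+\sqrt\varepsilon)}{1-\rho}\le\varepsilon_1 .$$
So part 1 applies from step $i+k+1$ onward. In all cases $d_j\ge c_*:=c_1^{k+1}\xi/(2\sqrt f)$, which does not depend on $J$. ∎

## 5 Conclusions and Future Work

The tracker of [1] has a sharp critical mini-batch size, given by (2). For a fixed covariance it lies between $r$ and $3r/2$, whatever the condition number. Three questions remain open. (i) Does (2) hold for non-Gaussian coefficients with independent entries? (ii) Does the threshold $3r/2$ persist when the observed fraction tends to zero with $n$? (iii) Does the constant error floor last beyond the logarithmic horizon of Theorem 3.2?

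## Appendix A: Proof of the Key Lemma

Here constants depend only on $(\rho,\beta,f)$, and $r\ge\varepsilon^{-2}\log n$ with $\varepsilon$ small. "W.h.p." means with probability at least $1-n^{-15}$. We use $O(n)$ such events.

### A.1 Preliminaries

We use the following standard results [9, 10].

- A vector $g\sim\mathcal N(0,\Sigma)$ satisfies $\|g\|\le\sqrt{\operatorname{tr}\Sigma}+u\sqrt{\|\Sigma\|}$ with probability at least $1-e^{-u^2/2}$.
- The singular values of a standard Gaussian $r\times\alpha$ matrix lie within $\sqrt r+u$ of $\sqrt\alpha$ with probability at least $1-2e^{-u^2/2}$.
- A standard Gaussian $g$ satisfies $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt{\log n}+\|M\|\log n)$ w.h.p. A uniform unit vector $u$ in dimension $k\ge r-1$ thus satisfies $|u^\top Mu-\operatorname{tr}M/k|\le C\varepsilon\|M\|$ and $|u^\top x|\le C\varepsilon\|x\|$ w.h.p.
- (Matrix Bernstein.) Let $X_i$ be independent centered matrices of dimensions $O(n)$. If $\|X_i\|\le b$, and both $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$, then $\|\sum X_i\|\le C(\sqrt{v\log n}+b\log n)$ w.h.p.
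- (Davis–Kahan.) If a symmetric matrix has a gap $g$ after its $r$-th eigenvalue, a symmetric perturbation of norm $b\le g/4$ moves its top $r$-dimensional eigenspace by at most $2b/g$ in $\operatorname{dist}$.

Let $A=[a_t]$ and $A^\dagger=A^\top(AA^\top)^{-1}$. Let $D_t$ be the diagonal indicator matrix of $\mathcal M_t$. Put $\rho_0=\rho$ under (B) and $\rho_0=0$ under (D), and let $\tilde D_t=D_t-\rho_0I$.

**Fact A.1.** *W.h.p., $c\sqrt r\le\sigma_r(A)\le\|A\|\le C\sqrt r$. For fixed matrices $M_t$ with $r$ columns, w.h.p.*
$$\|[M_ta_t]\|\le C\sqrt r\max_t\|M_t\|,\qquad\|[M_ta_t]\|_F\le C\sqrt r\max_t\|M_t\|_F .$$

*Proof.* The first claim follows from the singular value bound, since $\beta>1$. Let $b=\max_t\|M_t\|$. For a unit vector $z$, the Gaussian vector $\sum_tz_tM_ta_t$ has covariance of norm at most $fb^2$ and trace at most $rfb^2$. Apply the norm bound with $u=C\sqrt r$ over a $1/2$-net of size $5^\alpha$. For the Frobenius norm, apply the same bound to the vectorized matrix. ∎

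**Fact A.2.** *Let $X,Y$ be $\varepsilon$-flat and let $Z$ be fixed. For each $t$, w.h.p.*
$$\|X^\top\tilde D_tY\|\le C\varepsilon,\qquad\|X^\top\tilde D_tZ\|_F\le C\varepsilon\|Z\|_F .$$

*Proof.* Under (D), $\|D_tX\|\le\|D_tX\|_F\le\varepsilon$. Under (B), the first bound is matrix Bernstein with $b,v\le\varepsilon^2/\log n$. The second norm is a function of independent indicators with bounded differences $c_i=\|X^{(i)}\|\|Z^{(i)}\|$. Its mean is at most $(\sum c_i^2)^{1/2}\le\varepsilon\|Z\|_F/\sqrt{\log n}$. McDiarmid's inequality gives the claim. ∎

### A.2 One row

**Lemma A.3.** *Let $D$ be a fixed $\alpha\times\alpha$ diagonal matrix whose diagonal entries lie in $[0,1]$ and have empirical mean $p$ and variance $v$. For a fixed row vector $x$ and $0\preceq W\preceq I$, w.h.p.*
$$\|xADA^\dagger\|_W^2=p^2\|x\|_W^2+\kappa v\,\frac{\operatorname{tr}(W\Lambda^{-1})}r\,\|x\|_\Lambda^2+O(\varepsilon)\|x\|^2 .$$

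*Proof.* Replacing $x$ by $x\Lambda^{1/2}$ and $W$ by $\Lambda^{-1/2}W\Lambda^{-1/2}$ reduces to $\Lambda=I$. By scaling and rotation, we may take $x=e_1^\top$. Let $g^\top$ be the first row of $A$, and let $A_2$ consist of the others. Then $(xADA^\dagger)^\top=(b_1,b_2)$ minimizes $\|Dg-b_1g-A_2^\top b_2\|$.

Write $Dg=\hat pg+h$ with $h\perp g$. Concentration of $g^\top g$, $g^\top Dg$ and $g^\top D^2g$ gives
$$\hat p=p+O(\varepsilon),\qquad\|h\|^2/\alpha=v+O(\varepsilon).$$
Condition on $g$, and let $Z$ be the restriction of $A_2$ to $g^\perp$. It is a standard Gaussian $(r-1)\times(\alpha-1)$ matrix, independent of $A_2g$. Splitting the LS problem along $g$ and $g^\perp$ gives
$$b_2=(ZZ^\top)^{-1}Zh,\qquad b_1=\hat p-b_2^\top A_2g/\|g\|^2 .$$

By right rotation invariance of $Z$, $\|b_2\|^2$ has the law of $\|h\|^2u^\top Mu$, where $M=Z^\top(ZZ^\top)^{-2}Z$ and $u$ is an independent uniform unit vector. We have $\|M\|\le C/r$. Each diagonal entry of $(ZZ^\top)^{-1}$ is the reciprocal of a $\chi^2_{\alpha-r+1}$ variable, so $\operatorname{tr}M=\operatorname{tr}(ZZ^\top)^{-1}=\kappa+O(\varepsilon)$. Therefore
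$$\|b_2\|^2=\kappa v+O(\varepsilon).$$

Given $g$ and $Z$, the correction in $b_1$ is centered Gaussian with variance $\|b_2\|^2/\|g\|^2\le C/r$. So $b_1=p+O(\varepsilon)$. By left rotation invariance, the direction of $b_2$ is uniform and independent of its length. Hence the quadratic form of $W$ at $(b_1,b_2)$ equals $p^2W_{11}+\kappa v\operatorname{tr}(W)/r+O(\varepsilon)$. ∎

### A.3 Proof of Lemma 4.1

**Step 1: the imputation error.** In case (ii), $Q$ is within $\varepsilon$ of $P(P^\top Q)$ in spectral norm. In both cases, therefore, the bounds of Fact A.2 hold for $X,Y\in\{P,Q\}$ and $Z=E$. In particular, $\|Q^\top D_tQ\|\le(1+\rho)/2$.

As in [1], $\ell_t-\hat\ell_t=I_{\mathcal M_t}(\Psi_{\mathcal M_t}^\top\Psi_{\mathcal M_t})^{-1}I_{\mathcal M_t}^\top Ea_t$. The Woodbury identity turns this into
$$\ell_t-\hat\ell_t=D_t(E+QR_t)a_t,\qquad R_t=(I-Q^\top D_tQ)^{-1}Q^\top D_tE. \tag{10}$$
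Since $Q^\top E=0$ and $E=P-Q(Q^\top P)$, Fact A.2 gives $\|R_t\|\le C\varepsilon$ and $\|R_t\|_F\le C\varepsilon\|E\|_F$. Note also that $\|E^{(i)}\|\le\tau+\|Q^{(i)}\|$.

Write $\hat L=PA-H$ with $H=H_0+H_1$, where
$$H_0=[D_tEa_t],\qquad H_1=[D_tQR_ta_t].$$
Put $R=[R_ta_t]$. The definition of $R_t$ gives $Q^\top H=R$. The matrices $H_0$ and $H_1$ are entrywise dominated in absolute value by $EA$ and $QR$. Applying Fact A.1 conditionally on the masks gives
$$\begin{gathered}\|H_0\|\le C\sqrt r,\qquad\|H_0^{(i)}\|\le C\sqrt r\,\|E^{(i)}\|,\qquad\|R\|+\|H_1\|\le C\varepsilon\sqrt r,\\ \|H_1\|_F\le C\varepsilon\sqrt r\,\|E\|_F,\qquad\|H_1^{(i)}\|\le C\varepsilon\sqrt r\,\|Q^{(i)}\| .\end{gathered}\tag{11}$$

**Step 2: the right singular vectors barely move.** Let $N=[\tilde D_tEa_t]$, so that $H_0=\rho_0EA+N$. Put $\delta=\rho_0(1-\rho_0)\|E\|_\Lambda^2$. We claim that
$$\|P^\top N\|+\|Q^\top N\|\le C\varepsilon\sqrt r,\qquad\|N^\top N-\delta I\|\le C\varepsilon r. \tag{12}$$
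The first bound follows from Facts A.2 and A.1. Under (D), or in case (ii), we have $\|\tilde D_tE\|\le2\varepsilon$ and $\delta\le f\varepsilon^2r$, so Fact A.1 gives the second bound too.

In the remaining case, (B) with (i), condition on $A$. The entries of $N$ are independent and centered, and flatness gives
$$\|N^{(i)}\|^2\le\|E^{(i)}A\|^2\le\frac{C\varepsilon^2r}{\log n},\qquad\mathbb E[N^\top N\mid A]=\rho(1-\rho)\operatorname{diag}(\|Ea_t\|^2).$$
This expectation has norm at most $Cr$. Apply matrix Bernstein to the row outer products, with $b\le C\varepsilon^2r/\log n$ and $v\le C\varepsilon^2r^2/\log n$. The deviation is at most $C\varepsilon r$. Also $\|Ea_t\|^2=\|E\|_\Lambda^2+O(\varepsilon r)$ for every $t$. This proves (12).

Let $B=P-\rho_0E$. Since $P^\top E=E^\top E\preceq I$,
$$B^\top B=I-(2\rho_0-\rho_0^2)E^\top E\succeq(1-\rho)^2I .$$
From $\hat L=BA-N-H_1$, (11) and (12), we get
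$$\|\hat L^\top\hat L-A^\top B^\top BA-\delta I\|\le C\varepsilon r .$$
Let $V$ be an orthonormal basis of the range of $A^\top$. The matrix $A^\top B^\top BA$ has this same range, and its nonzero eigenvalues are at least $cr$. The term $\delta I$ may be large, but it changes neither eigenvectors nor gaps. By Weyl's inequality and Davis–Kahan, $\sigma_r(\hat L)\ge c\sqrt r$, and the top $r$ right singular vectors of $\hat L$ span a space within $C\varepsilon$ of the span of $V$.

**Step 3: PCA as regression.** Put $S=\hat L^\top U$, so that $\|S\|\le C\sqrt r$. We claim that
$$\sigma_r(V^\top S)\ge c\sqrt r,\qquad\|(I-VV^\top)S\|\le C\varepsilon\sqrt r. \tag{13}$$
Suppose first that $U$ is within $\varepsilon$ of $\hat U=r\text{-SVD}(\hat L)$. Then $S$ is within $C\varepsilon\sqrt r$ of $\hat L^\top\hat U(\hat U^\top U)$, and (13) follows from Step 2. Suppose instead that $U=Q$ and $\|E\|\le1/2$. Then $S=A^\top P^\top Q-R^\top$ with $\sigma_r(P^\top Q)\ge\sqrt3/2$, and (13) follows from (11).

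Since $AS=(AV)(V^\top S)$ and $A^\dagger=V(AV)^{-1}$, we obtain
$$\|(AS)^{-1}\|\le C/r,\qquad S(AS)^{-1}=A^\dagger+\Gamma,\qquad\|\Gamma\|\le C\varepsilon/\sqrt r .$$
Therefore $(\hat LS+\Xi)(AS)^{-1}=P-F$, where
$$F=G+H_1A^\dagger+H\Gamma-\Xi(AS)^{-1},\qquad G=H_0A^\dagger=\rho_0E+NA^\dagger. \tag{14}$$
If $\sigma_c=0$, this shows that $F$ vanishes on fully observed rows.

W.h.p., $\|\Xi\|\le C\nu r$ and $\|\Xi^{(i)}\|\le C\sigma_c\sqrt r\le C\nu r\tau$, where we used $\tau\ge\sqrt{r/n}$. Also $\sigma_r(\hat LS)\ge\sigma_r(U^\top\hat LS)=\sigma_r(S)^2\ge cr$. Since $\|AS\|\le Cr$, it follows that $\sigma_r(P-F)\ge c$. In particular, $Q'$ spans $P-F$.

**Step 4: the conclusions.**

(a) We have $G^{(i)}=E^{(i)}ADA^\dagger$, where $D$ indicates the missing entries of row $i$. Apply Lemma A.3 with $v=p(1-p)$. Under (B), Hoeffding's inequality gives $p=\rho+O(\varepsilon)$. The bound on $\|G^{(i)}\|$ follows from (11).

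(b) Substitute (11) and the bounds on $\Gamma$ and $\Xi$ into (14). The same substitution gives $\|F-G\|\le C\varepsilon$.

(c) By (12), $\|N\|^2\le f\|E\|_F^2+C\varepsilon r$. Now use (14) and $\|F-G\|\le C\varepsilon$.

(d) The first bound follows from (a) and (b). The second follows from $\sigma_r(P-F)\ge c$.

(e) In case (ii), $\|P^\top D_tE\|_F\le\|P^\top\tilde D_tE\|_F+\|E^\top E\|_F\le C\varepsilon\|E\|_F$. By Fact A.1 and (b), $\|P^\top F\|_F\le C\varepsilon\|E\|_F$. By (3) and (c), $\operatorname{dist}(Q',P)\le C\sqrt\varepsilon$. Hence
$$\|Q'^\top F\|_F\le\|P^\top F\|_F+\operatorname{dist}(Q',P)\|F\|_F\le C\sqrt\varepsilon\,\|E\|_F .$$

(f) Let $\Pi=I-PP^\top$ and $Y=NA^\dagger$. By (12), $\|P^\top Y\|+\|E^\top Y\|\le C\varepsilon$. So $\Pi F$ is within $C\varepsilon$ of $Y+\rho\Pi E$ in spectral norm, and $\|Y^\top\Pi E\|\le C\varepsilon$. Consequently
$$\|\Pi F\|_F^2\ge\|Y\|_F^2-C\varepsilon r\ge\delta\operatorname{tr}(AA^\top)^{-1}-C\varepsilon r\ge c\|E\|_F^2-C\varepsilon r .$$
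Finally, $\Pi F=-\Pi Q'Q'^\top(P-F)$ and $\|P-F\|\le C$. Hence $\|\Pi F\|_F\le C\|\Pi Q'\|_F=C\|E'\|_F$. ∎

### A.4 Proof of Corollary 3.3

By (10) and $Q^\top H=R$, we have $\Psi\hat\ell_t=(I-D_t)(E+QR_t)a_t$. The damped imputation error is therefore
$$D_t^\omega(E+QR_t)a_t,\qquad D_t^\omega=I-\omega(I-D_t),$$
with the same $R_t$ as before. The diagonal entries of $D^\omega_t$ are independent and lie in $[0,1]$. They have mean $p=1-\omega(1-\rho)<1$ and variance $v=\omega^2\rho(1-\rho)$. Moreover, $D_t^\omega-pI=\omega\tilde D_t$, and $Q^\top H=R$ still holds because $Q^\top\Psi=0$.

These are the only properties of the error used after (10), and Lemma A.3 already covers diagonal entries in $[0,1]$. So Lemmas 4.1 and 4.2 and Sec. 4.2 apply with $(\rho,\gamma)$ replaced by $(p,\kappa v)$.

The resulting root $s_\omega$ of (1) is below $1$ exactly when $\kappa v(w+p^2)<1-p^4$. The left side is $O(\omega^2)$ and the right side is at least $\omega(1-\rho)$, so this holds for small $\omega$. For $w=1$,
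$$s_\omega=p^2+\kappa v=1-2\omega(1-\rho)+\omega^2(1-\rho)(1-\rho+\rho\kappa).$$
This is minimized at $\omega=1/(1-\rho+\rho\kappa)$, which is at most $1$ when $\beta\le2$. Substituting gives the stated values. ∎
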